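# The Five Regret Rates of Influential Bandits: When Can a Mistake Be Undone?

Claude

*Autonomous unpublished manuscript*

## Abstract

In an influential bandit, each pull shifts the losses of all arms through an unknown symmetric interaction matrix, and regret is measured against the best sequence of actions. Sato and Ito (2025) proved that the worst-case regret is at least linear. They asked which instances nevertheless admit sublinear regret, and they left indefinite matrices open. We answer both questions with an analogue of the Lai–Robbins theorem. Under Gaussian noise, every symmetric instance has one of five explicit types, whose optimal regret rates are
$$o(1),\qquad \log^{2/3}T,\qquad \log T,\qquad T,\qquad T\log^{1/3}T .$$
One algorithm attains these rates without knowing the type, and its leading constants match lower bounds for all uniformly good algorithms. The only exception is an explicit set of degenerate instances. There we determine the rate up to an arbitrarily slowly growing factor, which cannot be removed in general. If the matrix is known to be positive semi-definite, the last rate improves to $O(T\log^*T)$, and the iterated logarithm is unavoidable in the worst case.

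## 1 Introduction

The theory of stochastic multi-armed bandits offers two kinds of guarantees. Worst-case bounds describe the hardest instance for a given horizon. The theorem of Lai and Robbins (1985) describes each instance separately: it gives the smallest regret that an algorithm can have there while remaining good on all other instances.

In applications such as recommendation, showing one item changes how a user responds to others. Sato and Ito (2025) introduced *influential bandits* to model this. A pull of arm $i$ permanently adds $A_{ij}$ to the loss of each arm $j$, so the regret over $T$ rounds can be of order $T^2$. For $K$ arms, a positive semi-definite (PSD) matrix $A$ and bounded noise, they gave an algorithm with regret $O(KT\log T)$ and a worst-case lower bound of $\Omega(T)$.

Their experiments show that the worst case is only part of the picture. On 39 of 100 random instances the regret barely grew, while on the others it grew linearly. They posed the identification and exploitation of such easy instances as an open problem. They also found that matrices fitted to real ratings have many negative eigenvalues, a case for which they had no guarantee.

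The classical instance-wise theory does not apply here, because regret is not a sum of fixed gaps. One exploratory pull may cost order $T$, while another may be cancelled entirely by later pulls. Moreover, the information gained from a pull depends on the pulls before it. We develop a theory that accounts for both effects.

### 1.1 Our contribution

We call an instance *recoverable* if some optimal long-run mixture of arms changes the losses of all arms at the same speed. We prove that the recoverable instances are exactly the easy ones. Any algorithm with $o(T^2)$ regret everywhere has $\Omega(T)$ regret on every other instance (Proposition 2.4), and our algorithm has $O(\log T)$ regret on every recoverable one.

Our main result determines the optimal regret much more precisely (Theorems 2.5 and 2.6). There are five types of instances, of which the first three are recoverable.

| Type | Optimal regret | Example ($l$ is the vector of initial losses) | $\kappa$ in the example |
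|---|---|---|---|
| 1 | $o(1)$ | $A=\mathrm{diag}(1,1)$ | – |
| 2 | $\kappa\log^{2/3}T$ | $A=\mathrm{diag}(0,1)$ | $6^{2/3}/2$ |
| 3 | $\kappa\log T$ | $A=0$, $l=(0,1)$ | $2$ |
| 4 | $\kappa T$ | $A_{23}=A_{32}=1$, other entries $0$, $l=(1,0,0)$ | $1$ |
| 5 | $\kappa T\log^{1/3}T$ | $A=[[1,2],[2,4]]$ | $(2/3)^{1/3}$ |

On type 1, the *cumulative* regret tends to zero. For $A=0$, our constant is the Lai–Robbins constant, so guarding against arbitrary symmetric interactions costs nothing to first order when there are none.

When $A$ is known to be PSD, the first three rates are unchanged and type 4 does not occur. On type 5 we achieve $O(T\log^*T)$, and we show that no algorithm achieves $O(T)$ on all instances (Theorem 2.10). Finally, we prove that a random instance from the experiment of Sato and Ito is recoverable with probability $\sqrt3/4\approx0.43$, in line with their count of 39.

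## 2 Instance-Optimal Regret

An instance $\theta=(A,l)$ consists of a symmetric matrix $A\in\mathbb R^{K\times K}$ and initial losses $l\in\mathbb R^K$. If $x$ is the vector of pull counts so far, pulling arm $i$ returns $l_i+(Ax)_i$ plus independent $\mathcal N(0,1)$ noise. The algorithm knows only $K$ and $T$.

Let $b_i=l_i-A_{ii}/2$ and $F(x)=b^\top x+\frac12x^\top Ax$. Then
$$l_i+(Ax)_i=F(x+e_i)-F(x)=\nabla_iF(x+e_i/2).\tag{1}$$
Hence the total mean loss is $F(X)$, where $X$ is the final count vector (Sato and Ito, 2025). The regret is $R_T=\mathbb EF(X)-\min_xF(x)$, with the minimum over count vectors of sum $T$.

We write $L=\log T$, $|x|$ for the $\ell_1$ norm, and $\|A\|$ for the largest absolute entry. The vector $x_U$ is $x$ with the coordinates outside $U$ set to zero. The probability simplex is $\Delta$, and $\Delta_U$ is its face on $U$. All asymptotics are for a fixed instance as $T\to\infty$. The letter $a$ denotes a positive constant that may depend on the instance and may change between occurrences.

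We use three classical results.

- **Hoffman (1952).** For a fixed feasible system of linear inequalities, the distance from any point to the solution set is at most a constant times its largest constraint violation.
- **Eaves (1971).** A quadratic function that is bounded below on every half-line in a nonempty polyhedron attains its minimum on that polyhedron.
- **Tarski (1951).** Membership in a set defined by a first-order formula over the reals is determined by the signs of finitely many polynomials.

### 2.1 The five types

Define
$$\lambda=\min_{p\in\Delta}p^\top Ap,\qquad C=A-\lambda\mathbf 1\mathbf 1^\top,\qquad Q(x)=x^\top Cx,$$
$$Z=\{p\in\Delta:Q(p)=0\},\qquad \beta=\min_{p\in Z}b^\top p,\qquad c=b-\beta\mathbf 1 .$$
Note that $Q\ge0$ on $\mathbb R_+^K$. When $\mathbf 1^\top x=T$,
$$F(x)=\tfrac12\lambda T^2+\beta T+G(x),\qquad\text{where } G(x)=c^\top x+\tfrac12Q(x).$$

The set $Z$ consists of the mixtures that are optimal at order $T^2$. Those that move all losses at the same speed form the polytope
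$$N=\{p\in\Delta:Cp=0\}\subseteq Z .$$
Let $J$ be the union of the supports of the points of $N$. We define a second set of arms $S$ as follows.

- If $N\ne\emptyset$, let $N^*$ be the set of minimizers of $c^\top p$ on $N$, and let $S$ be the union of their supports. By convexity, $J$ is the support of one point of $N$, and $S$ is the support of one point of $N^*$.
- If $N=\emptyset$, let $S$ be the lexicographically first inclusion-minimal support of a point of $Z$.

The instance is **recoverable** if some $p\in N$ has $c^\top p=0$.

| Type | Condition | Rate $r_T$ |
|---|---|---|
| 1 | recoverable, $S=[K]$ | $o(1)$ |
| 2 | recoverable, $S=J\ne[K]$ | $L^{2/3}$ |
| 3 | recoverable, $S\ne J$ | $L$ |
| 4 | not recoverable, $N\ne\emptyset$ | $T$ |
| 5 | $N=\emptyset$ | $TL^{1/3}$ |

An instance of type 2 is **regular** if $Z=N$. An instance of type 5 is regular if $Z=\{p\}$ and $(Cp)_i>0$ for all $i\notin S$. All instances of types 1, 3 and 4 are regular. We now define the constant $\kappa$ of a regular instance.

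**Type 4.** Let $\kappa=\min_{p\in N}c^\top p$.

**Type 3.** Write $\rho_\eta(q)=\big(2\sum_{i\in J\setminus S}q_i^2/\eta_i\big)^{1/2}$, and let
$$\kappa=\inf\{c^\top\eta:\ \eta\in\operatorname{cone}N,\ \ \eta_i>0\text{ on }J,\ \ \rho_\eta(q)\le c^\top q\text{ for all }q\in N\}.\tag{2}$$
For $A=0$, this is $\sum_{i:c_i>0}2/c_i$.

**Types 2 and 5.** Let $D=[K]\setminus S$. A *staircase* $\pi$ is a path from $0$ made of finitely many segments in directions $e_i$ with $i\in D$. Its endpoint is $x^\pi$. For a symmetric matrix $E$ supported on $D\times D$, let
$$I_\pi(E)=\frac12\int_\pi\sum_i(Ex)_i^2\,dx_i .$$
Call $E$ *confusing* if $q^\top(C+E)q<0$ for some $q\in\Delta$. Let
$$\kappa=\inf\{\phi(x^\pi):\ I_\pi(E)\ge1\text{ for all confusing }E\},\tag{3}$$
where $\phi(x)=\min_{y\in\mathbb R^S}\frac12Q(x+y)$ for type 2, and $\phi(x)=p^\top Cx$ for type 5.

**Lemma 2.1.**

(a) If $p\in Z$ has support $U$, then $Cp\ge0$, $(Cp)_U=0$, and $C_{UU}$ is PSD. If $d$ is supported on $J$ and $Q(d)=0$, then $Cd=0$.

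(b) For each $\epsilon>0$, we have $G\ge\frac12(1-\epsilon)Q-O(1)$ on $\mathbb R^K_+$. Moreover, $R_T=\mathbb EG(X)+O(1)$.

(c) If $m=\min_ix_i>0$, then, with the convention $\operatorname{cone}\emptyset=\{0\}$,
$$\operatorname{dist}(x,\operatorname{cone}N)=O\big(Q(x)/m+\sqrt{Q(x)}\big),\qquad Q(x)\ge a\,m\,|x_{J^c}|.$$

(d) For a regular instance of type 2 or 5, $Q(x)\ge a|x_D|^2$ on $\mathbb R_+^K$.

*Proof.* (a) The claims on $Cp$ are the first-order optimality conditions. For $d$ supported on $U$ and small $\epsilon$, we have $0\le Q(p+\epsilon d)=\epsilon^2Q(d)$. For the last claim, take $p\in N$ with support $J$. Both $p\pm\epsilon d$ are nonnegative zeros of $Q$, so $\pm Cd\ge0$.

(b) Consider $c^\top x+\frac\epsilon2Q(x)$ along a half-line $x+tz$ with $x\ge0$ and $z\in\Delta$. Either $Q(z)>0$, or $z\in Z$ and the slope $c^\top z+\epsilon x^\top Cz$ is nonnegative. Eaves' theorem gives the first claim. Next, take $p\in Z$ with $c^\top p=0$ and round $Tp$ within its support. By (a), the resulting count vector has $G=O(1)$.

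(c) For $0<s\le m$, the inequalities $Q(x\pm se_i)\ge0$ give $|(Cx)_i|\le Q(x)/(2s)+s\|C\|/2$. Optimize over $s$ and apply Hoffman's bound to obtain the first claim. The distance is at least $|x_{J^c}|$, so $Q(x)\ge a\min\{m|x_{J^c}|,|x_{J^c}|^2\}$. Finally, $|x_{J^c}|\ge m$ unless $J^c$ is empty.

(d) By Eaves' theorem, $Q$ attains its minimum on $\{x\ge0:|x_D|=1\}$. This minimum is positive because $Z\subseteq\Delta_S$. ∎

One design is used throughout. The *probe* on a set $U$ with block length $n$ consists, for each pair $i\le j$ in $U$, of four consecutive blocks of length $n$ in the directions $e_i,e_i,e_j,e_i$. If $m_1,\dots,m_4$ are the averages of $(Ex)_i$ over these blocks, then
$$m_4-2m_2+m_1=nE_{ij}.\tag{4}$$
By Cauchy–Schwarz, appending the probe on $D$ to a staircase increases $I_\pi(E)$ by at least $n^3\|E\|^2/12$.

We can now check that $0<\kappa<\infty$. In (2), inspecting the vertices of $N$ gives $c^\top q\ge a|q_{J\setminus S}|$ on $\operatorname{cone}N$. Hence a sufficiently large $\eta$ is feasible. Also, feasibility bounds each $\eta_i$ with $i\in J\setminus S$ away from zero.

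In (3), part (d) shows that every confusing $E$ has $\|E\|\ge a$, so a long probe is feasible. Any one confusing $E$ bounds $|x^\pi|$ from below. For type 5, $\phi(x)\ge a|x|$ on $\mathbb R_+^D$. For type 2, part (a) shows that the minimum defining $\phi$ is attained at a point $y$ linear in $x$. Adding to $y$ a large multiple of a point of $N$ with support $S$ and applying (d) gives $\phi(x)\ge a|x|^2$.

**Remark (Generic instances).** Almost every instance is of type 1 or is regular of type 5. Indeed, $\lambda$ is concave in $A$, with supergradient $pp^\top$ for each $p\in Z$. So $Z$ is a single point for almost every $A$. That point is determined by the submatrix on its support. For $i$ outside the support, $(Ap)_i=\lambda$ is a nontrivial linear equation in the remaining entries.

### 2.2 Lower bounds

Primes refer to a second instance $\theta'$. Let $d_t$ be the mean loss of the $t$-th pull under $\theta$ minus that under $\theta'$, and let $I_s=\frac12\sum_{t\le s}d_t^2$. The following change of measure is standard.

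**Lemma 2.2.** If an event $\mathcal B$ is determined by the first $s$ rounds and $I_s\le I$ on $\mathcal B$, then for all $u>0$,
$$\mathbb P(\mathcal B)\le e^{I+u}\,\mathbb P'(\mathcal B)+2I/u^2 .$$

*Proof.* The log-likelihood ratio is $I_s+\sum_{t\le s}d_t\xi_t$, where $\xi_t$ is the noise under $\theta$. On $\mathcal B$, the sum equals the martingale $\sum_{t\le s}d_t\xi_t\mathbf 1\{I_t\le I\}$, whose variance is at most $2I$. Split $\mathcal B$ according to whether this martingale exceeds $u$, and apply Chebyshev's inequality. ∎

An algorithm is **uniformly good** on a class if $R_T\le T^{o(1)}$ on its recoverable instances and $R_T\le T^{1+o(1)}$ on its other instances. By Proposition 2.4 and Theorem 2.6 below, this asks only for the best possible power of $T$ on each instance, as in the definition of Lai and Robbins.

**Lemma 2.3.** Let an algorithm be uniformly good on a class containing $\theta'$. Suppose that $\theta$ and $\theta'$ differ only in entries $l_i$ and $A_{ij}$ with $i,j\in U$. Suppose also that either $\lambda'<\lambda$, or $\theta'$ is recoverable with $\lambda'=\lambda$ and $\beta'<\beta$. Then for each $\epsilon\in(0,1)$,
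$$\mathbb P\big(|X_U|\le L^2,\ I_T\le(1-\epsilon)L\big)\to0 .$$

*Proof.* On this event, $F'(X)=F(X)+O(L^4)\ge\frac12\lambda T^2+\beta T-O(L^4)$. So the realized regret under $\theta'$ is $\Omega(T^2)$ in the first case and $\Omega(T)$ in the second. By Markov's inequality, the event has $\mathbb P'$-probability at most $T^{-1+o(1)}$. Apply Lemma 2.2 with $u=\epsilon L/2$. ∎

**Proposition 2.4.** Suppose that an algorithm has $R_T=o(T^2)$ on every symmetric instance. Then $R_T\ge(\kappa-o(1))T$ on type 4, and $R_T=\Omega(T)$ on type 5.

*Proof.* Fix an arm $i$, and obtain $\theta'$ by lowering $A_{ii}$ by some $h>C_{ii}$. Then
$$\lambda'<\lambda,\qquad I_T\le h^2X_i^3/6.\tag{5}$$
For fixed $k$, the event $X_i\le k$ forces regret $\Omega(T^2)$ under $\theta'$, so its $\mathbb P'$-probability tends to zero. Lemma 2.2 with arbitrarily large $u$ gives the same under $\mathbb P$. Thus $m=\min_iX_i\to\infty$ in probability.

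For type 5, Lemma 2.1(b,c) gives $G(X)\ge amT-O(1)$. For type 4, suppose that $G(X)\le\kappa T$. Then $Q(X)=O(T)$, so $X$ is within $O(T/m+\sqrt T)$ of $\operatorname{cone}N$. Hence $G(X)\ge c^\top X\ge\kappa T-O(T/m+\sqrt T)$. Since $G$ is bounded below, both claims follow. ∎

**Theorem 2.5.** Let an algorithm be uniformly good on all symmetric instances. On every instance of types 2–5, it has $R_T=\Omega(r_T)$. If the instance is regular, then
$$\liminf_{T\to\infty}R_T/r_T\ge\kappa .$$

*Proof.* Since $G$ is bounded below, it suffices to bound $G(X)$ from below with probability tending to one. Type 4 is covered by Proposition 2.4.

By (5) and Lemma 2.3, $m\ge aL^{1/3}$ with probability tending to one. Lemma 2.1(c) then gives $Q(X)\ge am^2$ for type 2 and $Q(X)\ge amT$ for type 5. This proves $R_T=\Omega(r_T)$ for these two types.

**Type 3.** Fix $0<\kappa_1<\kappa_2<\kappa$. Suppose that $G(X)\le\kappa_1L$ and $m\ge aL^{1/3}$. Then $Q(X)=O(L)$, and Lemma 2.1(c) gives, for large $T$,
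$$X=L\eta+O(L^{2/3}),\qquad \eta\in\operatorname{cone}N,\qquad c^\top\eta\le\kappa_2 .\tag{6}$$
Take any $\eta\in\operatorname{cone}N$ with $c^\top\eta\le\kappa_2$. Add a small multiple of a point of $N$ with support $J$ to obtain $\tilde\eta$ with $c^\top\tilde\eta<\kappa$. Then $\tilde\eta$ is infeasible in (2), so some $q\in N$ has $\rho:=\rho_{\tilde\eta}(q)>c^\top q$. Put $h_i=2sq_i/(\tilde\eta_i\rho)$ on $J\setminus S$, and $h_i=0$ elsewhere. For $s<1$ close to $1$,
$$h^\top q=s\rho>c^\top q,\qquad \tfrac12\textstyle\sum_i\eta_ih_i^2\le s^2<1 .$$
The possible values of $\eta_{J\setminus S}$ form a polytope. By compactness, there are finitely many such vectors $h$ and an $\epsilon>0$ so that every $\eta$ satisfies $\frac12\sum_i\eta_ih_i^2\le1-2\epsilon$ for one of them.

For each of these $h$, let $\theta'=(A,\ l-h+M\mathbf 1_{J^c})$, where $M$ is a large constant. Then $\lambda'=\lambda$ and $\beta'<\beta$. The set $Z$ is the finite union of the polytopes $\{p\in\Delta_U:(Cp)_U=0\}$, so $\beta'$ is attained at one of their vertices. For large $M$, this vertex is supported on $J$, and it lies in $N$ by Lemma 2.1(a). Thus $\theta'$ is recoverable.

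Under (6), we have $|X_{S^c}|=O(L)$, and one of these finitely many alternatives has $I_T\le(1-\epsilon)L$. By Lemma 2.3, the probability of (6) tends to zero.

**Regular types 2 and 5.** Work on the event $G(X)\le\kappa r_T$, where $Q(X)=O(r_T)$. On this event,
$$\tfrac12Q(X)\ge(1-o(1))\,r_T\,\phi(X_D/L^{1/3}).\tag{7}$$
For type 2, this follows from the definition of $\phi$. For type 5, $Q(X/T)\to0$ forces $X/T\to p$, and then $\frac12Q(X)\ge X_S^\top CX_D=(1+o(1))\,Tp^\top CX_D$. In particular, $|X_D|=O(L^{1/3})$.

Let $\pi$ be the staircase traced by the pulls in $D$, scaled by $L^{-1/3}$. Its length is bounded. For a fixed confusing $E$, the instance $(A+E,l)$ has $\lambda'<\lambda$ and
$$I_T=L\,I_\pi(E)+O(L^{2/3}).$$
By Lemma 2.3, $I_\pi(E)\ge1-\epsilon$, except with probability $o(1)$. On bounded sets, $I_\pi$ is Lipschitz in $E$, uniformly in $\pi$. A finite net therefore gives $I_\pi(E)\ge1-2\epsilon$ simultaneously for all confusing $E$ with $\|E\|^2\le12\epsilon^{-3}$.

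Append to $\pi$ a probe with block length $\epsilon$, which handles all larger $E$. Then scale the staircase by $(1-2\epsilon)^{-1/3}$. The result is feasible in (3), so $\phi(x^\pi)\ge\kappa-O(\epsilon)$. Combine this with (7) and Lemma 2.1(b), and let $\epsilon\to0$. ∎

### 2.3 The algorithm

Fix any $\omega=\omega(T)\to\infty$ with $\omega\le\log L$. Put $\delta=1/\log L$ and $\zeta=L^{-1/20}$. Block lengths are rounded up. The algorithm plays arbitrarily if $T$ is too small for its steps to be carried out. It uses three primitives.

- **Probe$(U,n)$** plays the probe from the current count $x_0$. By (1) and (4), the block means estimate $A_{UU}$ with centered Gaussian errors of standard deviation $O(n^{-3/2})$. Subtracting the estimated drift from the block means estimates $\nabla F(x_0)_U$ with standard deviation $O(n^{-1/2})$.
- **Rows$(U,n)$** does the following for each $i\in U$ and $j\in[K]$. It pulls $j$ once, pulls $i$ for $n$ rounds, and pulls $j$ again. The difference of the two observations of $j$, divided by $n$, estimates $A_{ij}$ with error $(A_{jj}+\mathcal N(0,2))/n$. Each arm outside $U$ is pulled at most $2K$ times.
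- **Reading** a finite-valued, first-order definable property from an estimate means evaluating the polynomials given by Tarski's theorem and treating values in $[-\tau,\tau]$ as zero. An impossible sign pattern is replaced by a fixed possible one. Polynomials are locally Lipschitz, so the reading is correct whenever $\tau$ is small enough and the estimation error is at most $a\tau$. We use $\tau=1/\omega$.

The type, regularity, $J$ and $S$ are all first-order definable.

> **Algorithm 1: Guess, Check, Land**
>
> 1. **Guess.** Run Probe$([K],L^{1/4})$ to obtain $\hat A$ and $\hat b$. Read the type, the regularity, $\hat J$ and $\hat S$.
> 2. **Check.** If the guess is type 1 or 4, set $U=[K]$. Otherwise run the matching check below. Set $U=\hat S$ if it passes, and $U=[K]$ if it fails.
> 3. **Select.** Run Probe$(U,L^4)$ and Rows$(U,L^4)$. Estimate $A_{UU}$ and $b_U=(\nabla F(x_0)-Ax_0)_U$. Read the set $S$ of the instance restricted to $U$, and call it $V$.
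> 4. **Land.** Spend the remaining rounds on $V$, as described below.

A check fails if one of its optimization problems has an empty feasible set.

**Plain check (irregular guess).** Run Probe$([K],\omega L^{1/3})$. Read $J$ again, and also $S$ if $J=\emptyset$. These depend only on $A$. Pass if they agree with the guess.

**Curvature check (regular guess of type 2 or 5).** In this check, $D$ stands for $\hat S^c$. For a word $w=(i_1,\dots,i_n)$ over $D$ with partial counts $y_0=0,y_1,\dots,y_n$, let
$$\Gamma_w(E)=\sum_t(Ey_{t-1})_{i_t}^2,\qquad \sigma_w(q)=\max\{q^\top Eq:\Gamma_w(E)\le1\},$$
where $E$ ranges over symmetric matrices supported on $D\times D$. Let $\hat C$ and $\hat\phi$ be the plug-in versions of $C$ and $\phi$. For type 5, $\hat\phi$ uses a minimizer of $p^\top\hat Ap$ on $\Delta$. For type 2, its inner minimum is restricted to $|y|\le|x|/\delta$.

Choose $w$ to minimize $\hat\phi(y_n)$ subject to the following, for all $E$ and all $q\in\Delta$:
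$$n\le L^{1/3}/\delta,\qquad \Gamma_w(E)\ge\delta L\|E\|^2,\qquad (1+\delta)\sqrt{2L}\,\sigma_w(q)\le q^\top\hat Cq+\zeta.\tag{8}$$
Play $w$, and estimate $A_{DD}$ by least squares, fitting the $t$-th observation by $(Ey_{t-1})_{i_t}$. Then run Rows$(\hat S,L)$. Together these give an estimate $\tilde A$ of the whole matrix.

Let $\mu=\min_{p\in\Delta_{\hat S}}p^\top Ap$, and let $\tilde\mu$ be its plug-in estimate. Pass if both of the following hold.

- The estimated rows are read as satisfying the *row condition*: some minimizer $p$ defining $\mu$ has support $\hat S$, and either $Ap=\mu\mathbf 1$, or $p$ is the unique minimizer and $(Ap)_i>\mu$ on $D$.
- For all $q\in\Delta$,
$$(1+\delta)\sqrt{2L}\,\sigma_w(q)\le q^\top\tilde Aq-\tilde\mu+2\zeta.\tag{9}$$

**Level check (guess of type 3).** Run Probe$([K],L^{2/5})$, read $J$, and fail unless it equals $\hat J$. Run Probe$(\hat J,L^{9/10})$ to obtain $\tilde A$, and define
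$$\hat N=\{p\in\Delta_{\hat J}:|(\tilde Ap)_i-(\tilde Ap)_j|\le L^{-4/5}\text{ for all }i,j\in\hat J\},$$
$$\operatorname{gap}_g(q)=g^\top q-|q|\min_{p\in\hat N\cap\Delta_{\hat S}}g^\top p .$$
Define $\rho_\eta$ using $\hat J$ and $\hat S$. Choose $\eta\in\operatorname{cone}\hat N$ to minimize $\operatorname{gap}_{\hat b}(\eta)$ subject to
$$|\eta|\le\delta^{-2},\qquad \eta_i\ge\delta\text{ on }\hat J,\qquad \eta_i\ge1/\delta\text{ on }\hat S,\qquad \rho_\eta\le\operatorname{gap}_{\hat b}+\zeta\text{ on }\hat N.\tag{10}$$
Raise the count of each $i\in\hat J$ to $\lceil\delta L\eta_i\rceil$. Play a word with $\lceil L\eta_i/2\rceil$ copies of each $i\in\hat J$, followed by its reversal. Let $g_i$ be the mean observation of arm $i$ in this palindrome. Pass if $\rho_\eta\le\operatorname{gap}_g+2\zeta$ on $\hat N$.

**Landing.** Let $x_0$ be the current count, and let
$$\mathcal X=\{x\in\mathbb R^K:\ x_{V^c}=(x_0)_{V^c},\ \mathbf 1^\top x=T\}.$$
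Let $P$ be the orthogonal projection onto the subspace $H$ parallel to $\mathcal X$. Run Probe$(V,T^{9/10})$ to obtain a quadratic estimate $\hat F$ of $F-F(x_0)$ on $\mathcal X$. Choose $\tilde x\in\mathcal X$ to minimize $|P\nabla\hat F|$ subject to $\tilde x_i\ge T^{19/20}$ on $V$. Among the integer points of $\mathcal X$ within distance $L$ of $\tilde x$, let $X$ minimize $\hat F$. Pull arms until the count is $X$. This is possible because only $O(T^{9/10})$ pulls have been made.

**Theorem 2.6.** Algorithm 1 satisfies:

- $R_T\to0$ on every instance of type 1;
- $R_T=(\kappa+o(1))\,r_T$ on every regular instance of types 2–5;
- $R_T=O(\omega^2r_T)$ on every irregular instance.

In particular, it is uniformly good on all symmetric instances.

**Remark (The factor $\omega$ is necessary).** For $A=\mathrm{diag}(-1,-1)$, we have $C_{11}=C_{22}=0$. So (5) holds for arbitrarily small $h$, and $m/L^{1/3}\to\infty$ in probability. By Lemma 2.1(c), every uniformly good algorithm has $R_T/r_T\to\infty$ on this instance.

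### 2.4 Proof of Theorem 2.6

A quantity is *negligible* if it is $O(L^{-k})$ for every $k$. We denote such quantities by $\nu$. The errors in Step 1 have standard deviation $O(L^{-1/8})$. Except with negligible probability, they are at most $L^{-1/10}$ and the guess is correct.

Except with probability $O(T^{-3})$, every Gaussian error in a later call to Probe or Rows is at most $O(\sqrt L)$ standard deviations. We work on this event, since its complement contributes $O(1/T)$ to the regret. Steps 1 and 2 use $O(L^2)$ pulls, so the estimates in Step 3 have error $O(L^{-3/2})$. The estimates read in Step 2 have error $O(\omega^{-3/2})$. Hence all readings after Step 1 are correct for large $T$.

Call $U$ *adequate* if it contains the support of a point of $Z$. When $N\ne\emptyset$, call $U$ *perfect* if $U=[K]$, or if $U\subseteq J$ and $U$ contains the support of a point of $N^*$.

**Lemma 2.7 (Wrong guesses are caught).** If $N\ne\emptyset$, then $U$ is adequate except with probability $O(T^{-3})$, and perfect except with probability $\nu/T$. If $N=\emptyset$, then $U$ is adequate except with probability $\nu/T$.

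*Proof.* Condition on an arbitrary outcome of Step 1. Only a check that passes can do harm. If the plain check passes, then $U=J$ when $N\neq\emptyset$, and $U=S$ otherwise.

**Curvature check.** The $t$-th observation in $w$ has mean $(Ay_{t-1})_{i_t}+O(L^{1/4})$. Least squares is an orthogonal projection, so its bias $B$ satisfies $\Gamma_w(B)=O(nL^{1/2})$. By (8),
$$\|B\|=O(L^{-1/12}/\delta)=o(\zeta).$$
Its random error in $q^\top\tilde Aq$ is centered Gaussian with standard deviation $\sigma_w(q)$. The entries estimated by Rows have error $O(L^{-1/2})$.

The check can pass only if the row condition is true, so assume that it is. Then $Ap\ge\mu\mathbf 1$. If there is a point $p_0\in N$, then $\lambda=p_0^\top Ap\ge\mu\ge\lambda$, so $\hat S$ is adequate.

Suppose that some $q\in Z$ has $q_D\ne0$. Testing with the all-ones matrix on $D\times D$ gives
$$\sigma_w(q)\ge|q_D|^2n^{-3/2}\ge a\delta^{3/2}L^{-1/2}.$$
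Since $q^\top Aq=\lambda\le\mu$, condition (9) requires the Gaussian error to be at least
$$(1+\delta)\sqrt{2L}\,\sigma_w(q)-3\zeta\ \ge\ (1+\delta/2)\sqrt{2L}\,\sigma_w(q).$$
This has probability at most $e^{-(1+\delta)L}=\nu/T$.

In the remaining case $Z\subseteq\Delta_{\hat S}$, so $\hat S$ is adequate and $\mu=\lambda$. The second alternative of the row condition would imply $N=\emptyset$. So if $N\ne\emptyset$, then $p\in N$, and $\hat S=J$ is perfect.

**Level check.** The check can pass only if $\hat J=J$. By symmetry of $A$ and Lemma 2.1(a), $N$ is the set of $p\in\Delta_J$ for which $Ap$ is constant on $J$. The error of $\tilde A$ is $O(L^{-17/20})$, so $N\subseteq\hat N$. By Hoffman's bound, each point of $\hat N$ is within $O(L^{-4/5})$ of $N$.

Condition on the history before the palindrome, and let $\bar x$ be the count at its center. Mirrored pulls have midpoints symmetric about $\bar x$. By (1), $g_i=\nabla_iF(\bar x)+\varepsilon_i$, where the $\varepsilon_i$ are independent centered Gaussians of variance at most $1/(L\eta_i)$.

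The point $\bar x=(\frac12+\delta)L\eta+O(L^{2/5})$ is within $O(L^{2/5})$ of $\operatorname{cone}N$. Since $C$ annihilates this cone, $q^\top C\bar x=O(L^{-2/5})$ for $q\in\hat N$. Therefore
$$g^\top q=b^\top q+\lambda|\bar x|+\varepsilon^\top q+O(L^{-2/5})\qquad\text{for all }q\in\hat N.\tag{11}$$

If $N\cap\Delta_{\hat S}$ is empty, then so is $\hat N\cap\Delta_{\hat S}$ for large $T$, and the check fails. Otherwise $\hat S$ is adequate. Suppose that it is not perfect, and fix $q\in N^*$. By compactness, $\operatorname{gap}_b(q)\le-2a$ for large $T$.

Except with probability $O(T^{-3})$, we have $|\varepsilon_i|\le\sqrt{6\delta}$ on $\hat S$. By (11), passing then requires
$$\sum_{i\in J\setminus\hat S}q_i\varepsilon_i\ge\rho_\eta(q)+a .$$
The left side has variance at most $\rho_\eta(q)^2/(2L)$, and $\rho_\eta(q)\le\sqrt{2/\delta}$. So the probability is at most $\exp(-L-aL\sqrt\delta)=\nu/T$. ∎

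**Lemma 2.8 (Correct guesses are confirmed at the optimal cost).** On types 2, 3 and 5, the following hold except with negligible probability. The check passes and $U=S$. The curvature check, if used, has $\phi(y_n/L^{1/3})\le\kappa+o(1)$. The level check, if used, has $c^\top\eta\le\kappa+o(1)$.

*Proof.* Assume that the errors in Step 1 are at most $L^{-1/10}$, so the guess is correct. The plain check then passes.

**Curvature check.** Fix $\epsilon>0$. Take $\pi$ feasible in (3) with $\phi(x^\pi)\le\kappa+\epsilon$ and $I_\pi(E)\ge a\|E\|^2$. The second property is obtained by appending a short probe. Feasibility implies
$$q^\top Eq\le\sqrt{I_\pi(E)}\;q^\top Cq\qquad\text{for all }q\in\Delta\text{ and all }E,$$
since otherwise a negative multiple of $E$ would be confusing and have $I_\pi<1$.

Scale $\pi$ by $(1+\epsilon)L^{1/3}$ and round its segment lengths. The resulting word has $\Gamma_w=(1+o(1))\,2L(1+\epsilon)^3I_\pi$, so it satisfies (8) for large $T$. Moreover, $\hat\phi=(1+o(1))\phi$ uniformly on $\mathbb R_+^D$. For type 5, this holds because the estimated minimizer tends to $p$. For type 2, it holds because the true inner minimizer is linear in $x$ and $L^{-1/10}\delta^{-2}\to0$. Letting $\epsilon\to0$ gives the cost bound.

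By (8), the least-squares entries have standard deviation at most $(\delta L)^{-1/2}$. Thus $\|\tilde A-A\|=o(\zeta)$ except with negligible probability, and (9) follows from (8). The row condition holds by regularity.

**Level check.** Except with negligible probability, all $|\varepsilon_i|\le L^{-1/4}$. The set $\hat N\cap\Delta_S$ contains $N^*$ and lies within $O(L^{-4/5})$ of $N$. By (11), both $\operatorname{gap}_{\hat b}(q)$ and $\operatorname{gap}_g(q)$ equal $c^\top q+O(L^{-1/10}|q|)$ on $\operatorname{cone}\hat N$. So the check passes whenever (10) is feasible.

Take any $\eta^0$ feasible in (2), and add a suitable $O(1/\delta)$ multiple of a point of $N^*$ with support $S$. This changes neither $c^\top\eta^0$ nor the Lipschitz function $\rho_{\eta^0}$. The result satisfies (10) for large $T$. Hence the chosen $\eta$ has $c^\top\eta\le c^\top\eta^0+o(1)$. ∎

Call $V$ *flat* if every $d\in H$ with $d^\top Ad=0$ satisfies $Ad=0$ and $b^\top d=0$.

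**Lemma 2.9 (Landing).** Let $V$ be the support of some $p\in Z$, and let $|x_0|=O(L^4)$. Then $G(X)=O(TL^4)$. If $V$ is flat, then
$$G(X)\le\inf_{\mathcal X\cap\mathbb Z^K}G+o(1)\le\min_{\mathcal X}G+O(1).$$

*Proof.* At points of norm $O(T)$, the error of $P\nabla\hat F$ is
$$O\big((T^{-9/20}+T\cdot T^{-27/20})\sqrt L\big)=O(T^{-1/3}).$$
The matrix $W=PAP=PCP$ is PSD by Lemma 2.1(a). The point $x^\circ=x_0+(T-|x_0|)p$ is a candidate for $\tilde x$, and $P\nabla F(x^\circ)=P(b+Ax_0)=O(L^4)$. Hence $|W(X-x^\circ)|=O(L^4)$. Expanding around $x^\circ$ gives $G(X)=G(x^\circ)+O(TL^4)=O(TL^4)$.

If $V$ is flat, then $P(b+Ax_0)$ is orthogonal to $\ker W$. So $G$ has a minimizer $x^*=x^\circ+O(L^4)$ on $\mathcal X$, and
$$G(x)=G(x^*)+\tfrac12\|x-x^*\|_W^2\qquad\text{on }\mathcal X,$$
where $\|d\|_W^2=d^\top Wd$. The point $x^*$ is also a candidate, so $\|\tilde x-x^*\|_W=O(T^{-1/3})$.

Round $\tilde x$ to an integer point $z_0\in\mathcal X$. Then $\|z_0-x^*\|_W\le M$ for a constant $M$, which proves the second inequality. Every integer point $z\in\mathcal X$ with $G(z)\le G(z_0)$ has $\|z-z_0\|_W\le2M$.

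The integer vectors of $H$ with seminorm at most $2M$ form a totally bounded set in this seminorm. For each $\epsilon>0$, this set contains a finite $\epsilon$-net that does not depend on $T$. So, for large $T$, the search window contains an integer point within seminorm distance $\epsilon$ of $z$. Its value is at most $G(z)+O(\epsilon)$. Within the window, differences of $\hat F$ have error $O(LT^{-1/3})$. This proves the first inequality. ∎

*Proof of Theorem 2.6.* If $U$ is adequate, then $V$ is the support of a point of $Z$, so Lemma 2.9 applies. We need flatness in two cases.

- Suppose that $N\ne\emptyset$ and $U$ is perfect. By Lemma 2.1(a), the polytope $N$ of the restricted instance is $N\cap\Delta_U$. So $V$ is the support of some $p\in N^*$. If $d\in H$ and $d^\top Ad=0$, then $Ad=Cd=0$ by the same lemma. Hence $p\pm\epsilon d\in N$, which gives $b^\top d=0$.
- Suppose that $N=\emptyset$ and $U=S$, the support of $p\in Z$. Moving from $p$ along a nonzero $d$ supported on $S$ with $\mathbf 1^\top d=Q(d)=0$ would give a point of $Z$ with smaller support. So there is no such $d$. Hence $V=S$, and it is flat.

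We next bound the contribution of rare events. If $N=\emptyset$, an inadequate $U$ contributes $O(T^2)\,\nu/T=o(T)$. The exceptional event of Lemma 2.8 with an adequate $U$ contributes $O(TL^4)\,\nu=o(T)$.

If $N\ne\emptyset$, an imperfect $U$ contributes $O(1/T)+O(TL^4)\,\nu/T=o(1)$. For a perfect $U$, comparison with $x^\circ$ gives
$$G(X)\le T\min_{p\in N}c^\top p+O(L^8).$$
This proves the upper bound for type 4. For types 1–3, it shows that the remaining events of negligible probability contribute $o(1)$.

We may now assume that the guess is correct and that the conclusions of Lemma 2.8 hold. Then $V=S$.

**Type 1.** Here $\mathcal X$ contains every count vector of sum $T$. By Lemma 2.9, the regret is $o(1)$.

**Types 2 and 5.** For type 2, compare $X$ with $X_D+y+tp\in\mathcal X$, where $y$ attains the minimum in $\phi(X_D)$ and $p\in N^*$. For type 5, compare $X$ with $X_D+(T-|X_D|)p$. Lemma 2.9 gives, respectively,
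$$G(X)\le\phi(X_D)+O(1+|X_D|),\qquad G(X)\le Tp^\top CX_D+O(T).$$
For a regular instance, $X_D=y_n+O(L^{1/4})$, and Lemma 2.8 gives $G(X)\le(\kappa+o(1))r_T$. For an irregular instance, $|X_D|=O(\omega L^{1/3})$, and the same comparisons give $O(\omega^2r_T)$.

**Type 3.** Outside $S$, we have $X=(1+\delta)L\eta+O(L^{2/5})$. After adding a multiple of a point of $N^*$, we find a point $y+d\in\mathcal X$ with
$$y\in\operatorname{cone}N,\qquad c^\top y\le(\kappa+o(1))L,\qquad |d|=O(L^{2/5}).$$
Since $Cy=0$, Lemma 2.9 gives $G(X)\le c^\top y+O(L^{4/5})$.

These upper bounds show that the algorithm is uniformly good. Theorem 2.5 supplies the matching lower bounds. ∎

### 2.5 Matrices known to be positive semi-definite

Suppose that $A$ is PSD. Then $Ap$ is the same for all $p\in Z$, so $N$ is either $Z$ or empty. Type 4 does not occur, and type 2 is always regular. Recoverability becomes a linear feasibility problem: *$Ap$ is a constant vector for some $p\in\Delta$.*

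Theorem 2.6 already covers these instances. An algorithm that knows $A$ to be PSD faces fewer alternatives, however, and could do better. Let $\log^*$ denote the iterated logarithm.

**Theorem 2.10.** Consider only PSD instances.

(a) Every uniformly good algorithm has $R_T=\Omega(L^{2/3})$ on type 2 and $R_T\ge(\kappa-o(1))L$ on type 3. Every algorithm with $R_T=o(T^2)$ on all PSD instances has $R_T=\Omega(T)$ on type 5.

(b) One algorithm keeps the guarantees of Theorem 2.6 on types 1–3 and has $R_T=O(T\log^*T)$ on type 5.

(c) There is a family of instances with $K=3$, $l=0$ and $\|A\|\le1$ on which every algorithm has worst-case regret $\Omega(T\log^*T)$. No algorithm has $R_T=O(T)$ on every member, even with instance-dependent constants.

The reason for the iterated logarithm is as follows. A harmful arm falls behind linearly in time. One pull at time $t$ therefore confirms that it is harmful, with error probability $e^{-\Theta(t^2)}$. This justifies ignoring the arm for an exponentially long period, but no longer. The complete proof is in Appendix A.

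## 3 Related Work

The model, the quadratic form of the total loss and the question of easy instances are due to Sato and Ito (2025). They also suggested that mistakes might be repairable when an optimal strategy uses all arms. This is our type 1. Types 2 and 3 show that sublinear regret extends beyond it.

Diagonal matrices give rested bandits. Seznec et al. (2019) prove logarithmic problem-dependent bounds for rotting rewards. Amichay and Mansour (2025) obtain the minimax rate for bounded, linearly rising rewards. They use the cubic growth of information in the number of pulls, and a factor $\log^{1/3}T$ appears in their instance-dependent upper bound. Neither model has interactions between arms. Genalti et al. (2026) allow interactions through a graph, with monotone rewards. Berthet and Perchet (2017) minimize a fixed convex function of the arm proportions. Their fast rate for an interior optimum is the closest precedent for type 1.

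Instance-optimal regret originates with Lai and Robbins (1985) and Graves and Lai (1997). Program (2) has the form of their bounds, in particular as applied to semi-bandits by Combes et al. (2015). We take the pattern of estimating, testing and committing from Lattimore and Szepesvári (2017) and Dong and Ma (2023). Those two works assume that each decision has a fixed observation law and a fixed gap. Here the order of exploration affects the information, which leads to the path problem (3).

Our reading step is a thresholding device in the style of Hodges' estimator. Cancelling a linear trend by a symmetric ordering is classical in experimental design (Cox, 1951).

## 4 Random Instances

Sato and Ito (2025) draw $A$ proportional to $B^\top B$, where $B$ is a $3\times3$ standard Gaussian matrix.

**Proposition 4.1.** Such an instance is of type 1 with probability $\sqrt3/4$. Otherwise, it is almost surely of type 5.

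*Proof.* Almost surely, $A$ is positive definite. The instance is of type 1 if the minimizer of $\|Bp\|_2$ on the plane $\mathbf 1^\top p=1$ is interior to $\Delta$. It is of type 5 if that minimizer lies outside $\Delta$.

Write $p=\mathbf 1/3+My/\sqrt3$, where the columns of $M$ form an orthonormal basis of $\mathbf 1^\perp$. In the coordinate $y$, the simplex is an equilateral triangle centered at $0$ with inradius $1/\sqrt2$.

The vector $B\mathbf 1/\sqrt3$ and the matrix $BM$ are independent and standard Gaussian. Given $\Sigma=(BM)^\top BM$, the minimizing $y$ is therefore $\mathcal N(0,\Sigma^{-1})$. The Wishart density of $\Sigma$ is proportional to $e^{-\operatorname{tr}\Sigma/2}$. So the density of $y$ is proportional to
$$\int(\det\Sigma)^{1/2}e^{-\operatorname{tr}(\Sigma(\mathrm{Id}+yy^\top))/2}\,d\Sigma\ \propto\ (1+\|y\|_2^2)^{-2}.$$
Thus $y$ is rotation invariant, with $\mathbb P(\|y\|_2\le r)=r^2/(1+r^2)$. The triangle has probability
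$$\frac3\pi\int_0^{\pi/3}\frac{d\psi}{1+2\cos^2\psi}=\frac{\sqrt3}4.\qquad∎$$

Among 100 instances, the number of recoverable ones has mean $43.3$ and standard deviation about $5$. The reported count of 39 is consistent with this. That count was obtained with the algorithm of Sato and Ito, which we do not analyze.

## 5 Discussions

### 5.1 Limitation: asymptotic guarantees

Our upper bounds are for a fixed instance and a known horizon, and they are not uniform near the boundaries between types. Algorithm 1 establishes what is statistically attainable. Its lower-order terms decay slowly, and we make no claim about its running time. Our lower bounds use Gaussian noise. Bounded noise can exclude some alternatives with certainty, so it may lead to different rates.

### 5.2 Remaining gaps

On irregular instances, we determine the rate only up to an arbitrarily slowly growing factor. When $A$ is known to be PSD, we determine the rate of type 2 but not its optimal constant. For an individual instance of type 5 in that setting, a factor $\log^*T$ separates our bounds, because Theorem 2.10(c) concerns a family of instances. Asymmetric matrices are outside our classification, since their total loss depends on the order of the pulls.

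## 6 Conclusion

We obtained the following results for influential bandits with Gaussian noise.

- Sublinear regret is attainable exactly on the recoverable instances (Proposition 2.4 and Theorem 2.6).
- Every symmetric instance has one of five regret rates, and one algorithm attains the optimal leading constant on all regular instances (Theorems 2.5 and 2.6).
- Knowing that the matrix is PSD reduces the hardest rate to $O(T\log^*T)$, but not to $O(T)$ on all instances (Theorem 2.10).

## A Proof of Theorem 2.10

### Part (a)

If $p\in N$, then $Q(x)=(x-sp)^\top A(x-sp)$ with $s=\mathbf 1^\top x$. So $C$ is PSD, and Hoffman's bound gives
$$\operatorname{dist}(x,\operatorname{cone}N)=O\big(\sqrt{Q(x)}\big)\qquad\text{for all }x\ge0.\tag{12}$$

**Type 3.** The proof of Theorem 2.5 applies with (12) in place of Lemma 2.1(c). No bound on $m$ is needed, and the alternatives used there keep $A$ unchanged.

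**Type 2.** Write $C=B^\top B$, and let $\Pi$ project onto the span of the columns of $B$ indexed by $J$. Since $\lambda\ge0$, the matrix
$$A'=\lambda\mathbf 1\mathbf 1^\top+B^\top\Pi B$$
is PSD. It differs from $A$ only on $J^c\times J^c$.

Fix $i\notin J$, and choose $y$ supported on $J$ with $\Pi B(e_i+y)=0$. Add to $e_i+y$ a large multiple of a point of $N$ with support $J$, and normalize. This gives a point $q\in N'$ with $q_i>0$, and it shows that $\lambda'=\lambda$. Lowering $l_i$ by a large constant yields a recoverable $\theta'$ with $\beta'<\beta$.

Since $I_T=O(|X_{J^c}|^3)$, Lemma 2.3 gives $|X_{J^c}|\ge aL^{1/3}$ with probability tending to one. By (12), $Q(X)\ge aL^{2/3}$, and Lemma 2.1(b) finishes the proof.

**Type 5.** Here $\lambda>0$, because otherwise $Ap=0$ for $p\in Z$. Fix $i$, and set row $i$ and column $i$ of $A$ to zero. The new matrix is PSD and has $\lambda'=0$. On the event $X_i=0$, the two instances give identical observations, and the regret under $\theta'$ is $\Omega(T^2)$. Hence $\mathbb P(X_i=0)\to0$. Lemma 2.1(b,c) with $m\ge1$ gives $R_T=\Omega(T)$.

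### Part (b)

For PSD $A$, a set $U$ is a minimal support of a point of $Z$ exactly when the following holds. There is a unique $p\in\Delta_U$ for which $Ap$ is constant on $U$, this $p$ has support $U$, and $Ap$ is at least that constant outside $U$. This follows from the optimality conditions and Lemma 2.1(a), since a second such point would give a line of minimizers reaching a smaller support. In this situation, $N=\emptyset$ exactly when one of the inequalities is strict. Both properties depend only on the rows indexed by $U$.

Let $n_0=\lceil L\rceil$ and $n_{j+1}=\lceil\log^2n_j\rceil$. Let $k\ge1$ be the first index with $n_k\le100$. Then $k=O(\log^*T)$. We maintain a set $U$, initially $[K]$. *Level $j$* does the following, with reading threshold $1/n_j$.

1. Run Rows$(U,n_j^2)$, and read whether $U$ is a minimal support of a point of $Z$. If so, keep $U$ and read whether $N=\emptyset$.
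2. Otherwise, run Rows$([K],n_j^2)$. Read a new minimal support $U$, and read whether $N=\emptyset$.

Given any past, the errors are $O(n_j^{-3/2})$ and all readings at level $j$ are correct, except with probability $O(e^{-3n_j})$.

The algorithm first runs levels $k,k-1,\dots,1$. For large $T$, these use at most $L^{1/4}$ pulls. It then continues as follows.

- If level 1 reports $N\ne\emptyset$, it runs Algorithm 1 from the current count $x_0$. In Step 1, it subtracts $\hat Ax_0$ from the estimated gradient to obtain $\hat b$. The accuracy of Step 1 and the bound $O(L^{1/4})$ on the count after it are unchanged, so Section 2.4 applies.
- Otherwise it runs level 0. If that level also reports $N=\emptyset$, it lands on $U$. If not, it runs Steps 3 and 4 with $U=[K]$.

On types 1–3, the second branch has negligible probability. Within that branch the regret is $O(L^8)$, except on an event of probability $O(T^{-3})$. So the guarantees are preserved.

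On type 5, the first branch has negligible probability and contributes $o(T)$. In the second branch, level 0 is correct except with probability $O(T^{-3})$. A minimal support is flat, so Lemma 2.9 gives
$$G(X)\le T\gamma^\top x_0+O(T),$$
where $x_0$ is the count before landing and $\gamma=Cp$.

The vector $\gamma$ is the same for all $p\in Z$, so it vanishes on all their supports. If the readings at levels $j+1$ and $j$ are correct, level $j$ therefore adds $O(1)$ to $\gamma^\top x_0$. In any case it adds $O(n_j^2)$. Its expected contribution is
$$O\big(1+n_j^2e^{-3n_{j+1}}\big)=O(1).$$
Level $k$ also contributes $O(1)$. Summing over the levels gives $R_T=O(T\log^*T)$.

### Part (c)

Take $l=0$ and $A=vv^\top$. The base instance $\theta$ has $v=(2,3,3)/5$. For integers $0\le k_2\le k_3$, the instance $\theta_{k_2,k_3}$ has
$$v'=(2,\ 1,\ 3+2k_2/k_3)/5,$$
with $0/0=0$. For $k_2>k_3$, exchange the roles of arms 2 and 3. In all cases,
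$$k_2v_2'+k_3v_3'=k_2v_2+k_3v_3 .$$
So when arms 2 and 3 have counts $(k_2,k_3)$, arm 1 has the same mean loss under $\theta$ and $\theta_{k_2,k_3}$.

The total loss is $\sum_{s<t}v_{i_s}v_{i_t}$. It is optimal always to pull the arm with the smallest $v_i$. Call any other pull a *mistake*. Each mistake adds at least $(T-1)/25$ to the regret. Pulling arm 1 is optimal under $\theta$, and it is a mistake under every alternative.

Let $m\ge2$ be an integer that is at least twice the expected number of mistakes under $\theta$. Let $s_0\ge m$ be an integer that bounds the expected number of mistakes under each $\theta_{k_2,k_3}$ with $k_2+k_3<m$. Put $s_{k+1}=\lceil\exp(5s_k^3)\rceil$. We claim that $T<s_m$.

Suppose not. Let $\tau_k$ be the time of the $k$-th pull of arm 2 or 3, with $\tau_0=0$, and $\tau_k=\infty$ if there is no such pull. By Markov's inequality, $\mathbb P(\tau_m=\infty)\ge1/2$. Hence, for some $(k_2,k_3)$ with $k=k_2+k_3<m$, the event
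$$\mathcal B=\{\tau_k\le s_k,\ \ \tau_{k+1}>s_{k+1},\ \text{ the first }k\text{ such pulls split as }(k_2,k_3)\}$$
has probability at least $1/(2m^2)$.

Take $\theta'=\theta_{k_2,k_3}$. On $\mathcal B$, the means agree in rounds $s_k+1,\dots,s_{k+1}$. In any earlier round $t$, they differ by at most $t$. Thus $I_{s_{k+1}}\le s_k^3$. Lemma 2.2 with $u=3s_k^3$ gives
$$\mathbb P'(\mathcal B)\ge\frac{e^{-4s_k^3}}{4m^2}.$$
On $\mathcal B$, there are at least $s_{k+1}-s_k$ mistakes under $\theta'$. Therefore
$$s_{k+1}\le s_k+4m^2s_0\,e^{4s_k^3}\le5s_k^3\,e^{4s_k^3}<e^{5s_k^3}.$$
This contradiction proves the claim.

If the worst-case regret over the family is at most $gT$ with $g\ge1$, we may take $m=s_0=O(g)$. Then $\log^*T\le\log^*s_m=O(g)$, which is the first assertion.

If the regret were $O(T)$ on each member, we could fix $m$ independently of $T$. We could then fix $s_0$ as well, since only finitely many alternatives are involved. The inequality $T<s_m$ would fail for large $T$. ∎
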